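\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}_{\mathrm{cal}}}
\newcommand{\qfull}{q_{\mathrm{full}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MSE}{\mathrm{MSE}}

\title{One checkpoint is enough for exact and near-optimal\\
conformal inference after early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformalized early stopping (CES) uses the same $n$ hold-out observations to stop and to calibrate a neural network, but it stores all $T$ checkpoints and selects among them anew for every test point. We show that one checkpoint and one threshold suffice. Under exchangeability alone, our method attains the nominal coverage conditional on the selected model, for any loss and any score, even if the hold-out data steer the training. We also determine the price of validity, measured as the excess hold-out loss over ordinary early stopping plus the mean squared error of the realized coverage. For bounded losses, among procedures that threshold the scores of the checkpoints, the minimax price is $\min\{T^{2/3}n^{-5/6},n^{-3/4}\}$ up to logarithmic factors, and our method attains it. In the worst case, CES pays at least order $\min\{1,Tn^{-1/2}\}$ and data splitting at least order $n^{-3/4}$.
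\end{abstract}

\section{Introduction}

Early stopping and conformal inference~\cite{vovk} compete for the same resource. The first needs hold-out data to choose a checkpoint, and the second needs hold-out data to turn that checkpoint into p-values or prediction sets. Using one sample for both tasks breaks the symmetry between calibration and test points. Dividing the sample makes both tasks noisier.

Liang, Zhou and Sesia~\cite{ces} resolved this conflict with \emph{conformalized early stopping} (CES). They add the test point, with a hypothesized label, to the selection criterion, and they prove that the resulting inferences are valid in finite samples. The cost is that no model is ever finally selected. All $T$ checkpoints are kept and evaluated at test time, and they must have been trained without any input from the hold-out data.

This paper obtains a stronger guarantee without these requirements. We train once and keep one model. Its calibration reuses the stopping data, and its coverage holds conditional on which model was kept. We then quantify how far such inferences are from being free. We find the minimax price up to logarithmic factors, show that one checkpoint attains it, and show that CES misses it by a power of $n$.

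Section~\ref{sec:methods} presents the method for outlier detection, classification and regression. Section~\ref{sec:price} gives the upper and lower bounds on the price. Section~\ref{sec:discussion} discusses limitations. The proofs are in the Appendix.

\subsection*{Related Work}

Besides~\cite{ces}, the closest work is that of Liang, Zhu and Barber~\cite{lzb}, who obtain marginal validity after selecting the model with the narrowest prediction sets; see also~\cite{bao,wang}. These methods evaluate competing candidates at the test point. Jin and Ren~\cite{jin} obtain selection-conditional coverage by swapping the test point with each calibration point and running the selection rule again. We also argue by swapping, but we never run the rule on the test point. Other approaches account for selection by a further data split or by a conservative correction, derived from uniform convergence~\cite{yk} or from stability and privacy~\cite{zrnic,hegazy,cho}.

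Several of our ingredients come from elsewhere. Withholding a small part of the data and recycling the rest is the principle of data carving~\cite{fithian}. Testing for stability before using a statistic goes back to propose-test-release~\cite{dwork}. The observation that two stable subsets must agree because they overlap is used for private evaluation of black-box functions~\cite{kohli,linder}. Leave-two-out fits appear in the analysis of the jackknife+~\cite{jack}. Our exponential offsets are those of Kalai and Vempala~\cite{kv}. Our stability bound uses a theorem of Kane~\cite{kane}, through a grouping argument familiar from work on noise sensitivity~\cite{peres,bow}. Bian and Barber~\cite{bian} showed that the realized coverage of full conformal prediction can fail to concentrate for general algorithms. What is new here is the block-matching calibration, its conditional validity, and the minimax rate.

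\section{Methods}\label{sec:methods}

\subsection{Conformal Inference and Early Stopping}

Let $Z_1,\dots,Z_n$ be the hold-out observations and $Z_{n+1}$ the test point. We condition throughout on the training data and the training seed. All further randomization is independent of the data.

A \emph{training protocol} $A$ monitors the observations indexed by a set $I\subseteq[n]$ and returns an \emph{outcome} $A(I)$, which is a function of $(Z_i)_{i\in I}$ with values in a countable set. The outcome could be a stopping epoch, or the record of all decisions made during training. Each outcome $\theta$ determines a model and a nonconformity score $S_\theta(z)$, with large values indicating unusual points. As in~\cite{ces}, we assume that for each $\theta$ the scores of distinct observations are almost surely distinct. Random tie-breaking ensures this.

In the basic example there are $T$ checkpoints with losses $\ell_1,\dots,\ell_T$, and $A(I)$ minimizes $L_t(I)=\sum_{i\in I}\ell_t(Z_i)$ over $t\in[T]$. We write $L_t=L_t([n])$.

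\subsection{The Limitations of Existing Benchmarks}

The \emph{naive} method selects $A([n])$ and calibrates on all $n$ points. It is not valid in general. Its known corrections~\cite{yk,ces} use independence and change the level by order $\sqrt{\log(T)/n}$. \emph{Data splitting} is valid, but it never uses an observation for both tasks. CES judges a candidate test point $z$ with the checkpoint that minimizes $L_t+\ell_t(z)$. It therefore needs all the checkpoints at test time. If the hold-out loss controls a learning-rate schedule, different values of $z$ could even call for different training runs.

\subsection{Preview of our Contribution}\label{sec:preview}

We call our method \emph{single-checkpoint conformalized early stopping} (SCES). Fix an integer $1\le b\le(n+1)/4$, and put $m=\lfloor(n+1)/b\rfloor$ and $N=mb$. Without looking at the data, choose disjoint blocks $B_0,\dots,B_{m-1}\subseteq[n]$ with $|B_0|=b-1$ and $|B_j|=b$ for $j\ge1$. The test point will complete $B_0$. For distinct $j,l\in[m-1]$, define
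\[
\Dcal=B_0\cup\dots\cup B_{m-1},\qquad I=[n]\setminus B_0,\qquad I_{jl}=I\setminus(B_j\cup B_l).
\]
We monitor training with $I$ and calibrate with $\Dcal$. Each of these sets contains all but at most $b-1$ of the hold-out points.

The \emph{certificate} of block $j\in[m-1]$ is
\begin{equation}\label{eq:cert}
G_j=\begin{cases}\theta&\text{if }A(I_{jl})=\theta\text{ for all }l\in[m-1]\setminus\{j\},\\
\bot&\text{if there is no such }\theta.\end{cases}
\end{equation}
Certificates cannot conflict: if $G_j\ne\bot$ and $G_l\ne\bot$, then both equal $A(I_{jl})$. We call a selected outcome $\hat\theta$ \emph{compatible} if it is a function of $(Z_i)_{i\in I}$ and
\begin{equation}\label{eq:compatible}
G_j\in\{\hat\theta,\bot\}\quad\text{for every }j\in[m-1].
\end{equation}
Section~\ref{sec:implementation} computes such an outcome, and all the certificates, within one training run.

The key property is that $G_j$ depends on neither $B_0$ nor $B_j$. When it exists, it shows that the same model would have been selected if $B_0\cup\{n+1\}$ and $B_j$ had traded places. We know this without evaluating any model at the test point.

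\subsection{SCES for Outlier Detection}\label{sec:outlier}

Write $S=S_{\hat\theta}$, and let
\[
u(s)=\frac{1+|\{i\in\Dcal:S(Z_i)\ge s\}|}{N}
\]
be the usual conformal p-value of a score $s$. Algorithm~\ref{alg:cal} draws a random block. If the block is certified, the algorithm reports $u(S(z))$. Otherwise, it replaces the test score by the score that has the same rank in the drawn block as the test point has in its own.

\begin{algorithm}[H]
\caption{Single-checkpoint calibration}\label{alg:cal}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a compatible outcome $\hat\theta$, the certificates, and a test point $z$.
\STATE Draw $J$ uniformly from $\{0,\dots,m-1\}$, once for all test points.
\IF{$J=0$ or $G_J\ne\bot$}
\STATE \emph{Full calibration}: set $\hat u(z)=u(S(z))$.
\ELSE
\STATE Let $r=1+|\{i\in B_0:S(Z_i)\ge S(z)\}|$, and let $s$ be the $r$-th largest score in $B_J$.
\STATE \emph{Matched calibration}: set $\hat u(z)=u(s)$.
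\ENDIF
\STATE \textbf{Output}: the p-value $\hat u(z)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:valid}
Let $Z_1,\dots,Z_{n+1}$ be exchangeable. For any protocol, any compatible outcome $\hat\theta$ and any $\alpha\in(0,1)$, almost surely
\[
\alpha-\frac2N<\P\big[\hat u(Z_{n+1})\le\alpha\mid\hat\theta\,\big]\le\alpha .
\]
\end{theorem}

Theorem~\ref{thm:valid} has the distributional assumption of \cite[Theorem~1]{ces}. Its conclusion is two-sided and conditional on the outcome, it covers any protocol, and it needs only the score of the selected model.

\subsection{SCES for Classification}

Let $Z_i=(X_i,Y_i)$ with $Y_i\in[K]$, and let $n_y$ be the number of hold-out points with label $y$. Put $b_y=\min\{b,n_y+1\}$ and $m_y=\lfloor(n_y+1)/b_y\rfloor$. Using only the labels, form blocks $B_0^y,\dots,B^y_{m_y-1}$ within class $y$, of sizes $b_y-1,b_y,\dots,b_y$. Set $B_j^y=\emptyset$ for $j\ge m_y$.

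Train once, using the pooled blocks $B_j=\bigcup_yB_j^y$ for $0\le j<\max\{4,m_1,\dots,m_K\}$. Let $\hat u_y(x)$ be the output of Algorithm~\ref{alg:cal} at $z=(x,y)$, computed with the pooled certificates and the $m_y$ blocks of class $y$.

\begin{theorem}\label{thm:class}
Under the assumptions of Theorem~\ref{thm:valid}, the set $\hat C_\alpha(x)=\{y:\hat u_y(x)>\alpha\}$ satisfies
$\P[Y_{n+1}\in\hat C_\alpha(X_{n+1})\mid Y_{n+1},\hat\theta\,]\ge1-\alpha$ almost surely.
\end{theorem}

\subsection{SCES for Regression and Quantile Regression}\label{sec:regression}

Continuous labels require no search, because Algorithm~\ref{alg:cal} reduces to a threshold. Return to the blocks of Section~\ref{sec:preview}. By convention, the $0$-th largest of $k$ numbers is $+\infty$ and the $(k+1)$-th largest is $-\infty$. Let $\qfull$ be the $\lfloor\alpha N\rfloor$-th largest score in $\Dcal$, and let $a_J=|\{i\in B_J:S(Z_i)>\qfull\}|$. Define
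\[
\hat q=\begin{cases}\qfull&\text{under full calibration},\\
\text{the $a_J$-th largest score in }B_0&\text{under matched calibration}.\end{cases}
\]

\begin{corollary}\label{cor:reg}
Under the assumptions of Theorem~\ref{thm:valid}, the set $\hat C_\alpha(x)=\{y:S(x,y)\le\hat q\}$ satisfies, almost surely,
\[
1-\alpha\le\P\big[Y_{n+1}\in\hat C_\alpha(X_{n+1})\mid\hat\theta\,\big]<1-\alpha+2/N .
\]
\end{corollary}

For absolute residuals this is the interval $\hat\mu(x)\pm\hat q$ around the selected predictor $\hat\mu$. For quantile regression it is the fitted band with each endpoint moved outward by $\hat q$. The lower envelopes and convex hulls of~\cite{ces} are not needed, and the stopping loss can be arbitrary.

\subsection{Implementation Details and Computational Cost}\label{sec:implementation}

\paragraph{Training with feedback.}
Suppose that at each step the protocol takes an action $\varphi(h,I)$, determined by the list $h$ of earlier actions and by the monitored data. Typical actions are to overwrite the saved checkpoint, to lower the learning rate, or to stop. The outcome is the final list of actions, and we assume that every run halts. Algorithm~\ref{alg:feedback} follows a single trajectory and saves only what the protocol itself saves.

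\begin{algorithm}[H]
\caption{Compatible training for a sequential protocol}\label{alg:feedback}
\begin{algorithmic}[1]
\STATE Set $\mathcal J=[m-1]$ and let $h$ be empty.
\REPEAT
\STATE Remove from $\mathcal J$ each $j$ whose votes $\varphi(h,I_{jl})$, $l\ne j$, are not all equal.
\STATE If $\mathcal J\ne\emptyset$, take the action its members vote for. Otherwise, take the action $\varphi(h,I)$.
\STATE Append the action to $h$.
\UNTIL{the action is to stop}
\STATE \textbf{Output}: $\hat\theta=h$, with $G_j=h$ for $j\in\mathcal J$ and $G_j=\bot$ for $j\notin\mathcal J$.
\end{algorithmic}
\end{algorithm}

\paragraph{Choosing among $T$ checkpoints.}
Here only the final choice needs to be certified. Fix $\lambda\ge0$, draw independent standard exponential variables $\xi_1,\dots,\xi_T$, and define
\[
\Phi_t(I')=L_t(I')-\lambda\xi_t,\qquad I'\subseteq[n].
\]
Let $A_s(I')$ be the first minimizer of $\Phi_t(I')$ over $t\le s$, and let $A=A_T$. Ordinary early stopping is the case $\lambda=0$. The offsets play no role in validity, which holds conditional on them. They are used only for the worst-case bounds of Section~\ref{sec:price}. Call $t$ \emph{unanimous at epoch $s$} if there is a $j$ with $A_s(I_{jl})=t$ for all $l\ne j$.

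\begin{algorithm}[H]
\caption{Compatible early stopping with one saved checkpoint}\label{alg:argmin}
\begin{algorithmic}[1]
\STATE Save checkpoint $1$.
\FOR{$s=2,\dots,T$}
\STATE Train up to checkpoint $s$, and update the running minima that define $A_s(I_{jl})$.
\STATE If some checkpoint is unanimous at epoch $s$, keep it.
\STATE Otherwise, keep whichever of the saved checkpoint and checkpoint $s$ has smaller $\Phi_t(I)$.
\ENDFOR
\STATE \textbf{Output}: the saved checkpoint $\hat t$ and the certificates~\eqref{eq:cert}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:impl}
Algorithms~\ref{alg:feedback} and~\ref{alg:argmin} return a compatible outcome and the certificates~\eqref{eq:cert}. In Algorithm~\ref{alg:argmin}, a unanimous checkpoint is always the saved one or the current one.
\end{proposition}

Beyond evaluating the hold-out losses, Algorithm~\ref{alg:argmin} takes $O(n+m^2)$ arithmetic operations per epoch and stores $O(m^2)$ numbers. A prediction takes one forward pass, whatever the value of $T$.

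Nothing is lost when there is a clear winner. Suppose that the losses lie in $[0,1]$, that $\lambda=0$, and that $b$ divides $n+1$. If the smallest $L_t$ is more than $3b$ below all the others, then deleting three blocks or adding a test point cannot change the minimizer. In that case SCES, CES and the naive method coincide at every test point.

\section{The Price of Validity}\label{sec:price}

\subsection{Performance Measures}

An \emph{instance} consists of $T\ge2$ losses with values in $[0,1]$, their scores, and a distribution from which $Z_1,\dots,Z_{n+1}$ are drawn independently. A \emph{checkpoint procedure} uses the hold-out data and its own randomness, together denoted by $\mathcal H$, to choose thresholds $q_1,\dots,q_T$ and a map $z\mapsto t(z)\in[T]$. It covers $z$ if $S_{t(z)}(z)\le q_{t(z)}$. It is \emph{valid} if it covers $Z_{n+1}$ with probability at least $1-\alpha$ under every exchangeable law.

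This class includes data splitting, SCES, and CES (before any convex hull is taken). Its members may store all the checkpoints. Let $\hat c=\P[Z_{n+1}\text{ is covered}\mid\mathcal H]$ be the realized coverage, and define
\[
\Reg=\frac1n\,\E\Big[L_{t(Z_{n+1})}-\min_tL_t\Big],\qquad
\MSE=\E\big[(\hat c-(1-\alpha))^2\big].
\]
The first quantity measures the damage to early stopping, and the second the error of calibration. We call their sum the \emph{price}. Ordinary early stopping followed by calibration on $n$ additional points would pay $O(1/n)$.

For SCES, $\MSE$ also controls the size of the prediction sets. Let $s_t(c)$ be the expected size of the set of checkpoint $t$ with coverage $c$, and suppose $|s_t'|,|s_t''|\le M$. A Taylor expansion and Corollary~\ref{cor:reg} give
$|\E s_{\hat t}(\hat c)-\E s_{\hat t}(1-\alpha)|\le M(2/N+\MSE/2)$.

Below, $\gamma=\log(nT)$ and $C$ denotes a universal constant that may change between occurrences.

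\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Run Algorithms~\ref{alg:argmin} and~\ref{alg:cal} with $1\le\lambda\le n/b$, and let $\delta$ be the probability of matched calibration. On every instance,
\begin{align*}
\delta&\le C\gamma\,\min\Big\{T\sqrt{b/n}+1/\lambda,\ \sqrt b/\lambda\Big\},\\
\Reg&\le C\gamma^{3/2}\big(b\,n^{-3/2}+\lambda/n\big),\\
\MSE&\le C\gamma\,\big(1/n+\delta/b\big).
\end{align*}
In particular, if $\lambda=\sqrt{n/b}$, then $\MSE\le C\gamma^2\min\{1/b,\ T/\sqrt{nb}\}$.
\end{theorem}

No gap between the checkpoints is assumed. For example, let $T$ be polynomial in $n$ and take $b\asymp\lambda\asymp n^{1/4}$. Then SCES uses full calibration with probability tending to one, uniformly over instances, and its regret is $o(n^{-1/2})$.

\subsection{Lower Bound and Comparison}

\begin{theorem}\label{thm:lower}
For each $\alpha\in(0,1/2]$ there is a $c>0$ such that the following holds. For all $T\ge2$ and all real $b\in[1,cn]$, there is an instance on which every valid checkpoint procedure satisfies
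\[
\Reg\le b\,n^{-3/2}\quad\Longrightarrow\quad \MSE\ge c\,\min\{1/b,\ T/\sqrt{nb}\}.
\]
On this instance, CES has $\Reg=0$.
\end{theorem}

For $n^{2/3}\le b\le cn$, Theorem~\ref{thm:upper} with $\lambda=\sqrt{n/b}$ matches this trade-off up to logarithmic factors. Balancing the two terms gives the minimax price.

\begin{corollary}\label{cor:minimax}
Fix $\alpha\in(0,1/2]$ and let $\rho=\min\{T^{2/3}n^{-5/6},\,n^{-3/4}\}$. There are $c>0$ and $n_0$, depending only on $\alpha$, such that for all $n\ge n_0$ and $T\ge2$ the largest price over instances obeys the following bounds.
\begin{center}\upshape
\begin{tabular}{lcl}
\toprule
Method & Checkpoints kept & Worst-case price\\
\midrule
CES & $T$ & $\ge c\min\{1,Tn^{-1/2}\}$\\
Data splitting, with any fixed split & $1$ & $\ge c\,n^{-3/4}$\\
Any valid checkpoint procedure & up to $T$ & $\ge c\,\rho$\\
SCES & $1$ & $\le C\rho\log^2(nT)$\\
\bottomrule
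\end{tabular}
\end{center}
Here SCES uses $b=\lfloor\min\{(Tn)^{2/3},n^{3/4}\}\rfloor$ and $\lambda=\sqrt{n/b}$.
\end{corollary}

For fixed $T$, the exponent improves from at most $1/2$ for CES and at most $3/4$ for data splitting to the optimal $5/6$. For $T\ge\sqrt n$, the realized coverage of CES need not converge to $1-\alpha$ at all.

\section{Discussion}\label{sec:discussion}

Valid reuse of the stopping data does not require keeping the rejected checkpoints. Keeping them cannot improve the minimax price by more than logarithmic factors.

These results have limits. SCES withholds $b-1$ points from monitoring, and a certificate can overrule the decision based on all of $I$. Matched calibration has the accuracy of a sample of size $b$, and its threshold can be infinite, especially if $\alpha b$ is small. For $T\ge n^{1/8}$, the worst-case rate is the familiar splitting rate $n^{-3/4}$, although SCES still uses full calibration whenever the selection is stable. For protocols with feedback we prove validity, but efficiency depends on how stable their decisions are. The lower bound concerns validity under exchangeability, as in~\cite{ces}. It does not cover methods that are valid only for independent data, or methods that let the threshold of a given checkpoint vary with the test point. Finally, this paper is theoretical and reports no experiments.

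\begin{thebibliography}{99}\small
\bibitem{vovk} V.~Vovk, A.~Gammerman, G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{ces} Z.~Liang, Y.~Zhou, M.~Sesia. Conformal inference is (almost) free for neural networks trained with early stopping. \emph{ICML}, 2023. arXiv:2301.11556.
\bibitem{lzb} R.~Liang, W.~Zhu, R.~F.~Barber. Conformal prediction after data-dependent model selection. arXiv:2408.07066.
\bibitem{bao} Y.~Bao, Y.~Hu, H.~Ren, P.~Zhao, C.~Zou. Optimal model selection for conformalized robust optimization. arXiv:2507.04716.
\bibitem{wang} Y.~Wang, T.~Wang. Localized conformal model selection. arXiv:2602.19284.
\bibitem{jin} Y.~Jin, Z.~Ren. Confidence on the focal: conformal prediction with selection-conditional coverage. \emph{J.~R.~Stat.~Soc.~B}, 2025.
\bibitem{yk} Y.~Yang, A.~K.~Kuchibhotla. Selection and aggregation of conformal prediction sets. arXiv:2104.13871.
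\bibitem{zrnic} T.~Zrnic, M.~I.~Jordan. Post-selection inference via algorithmic stability. \emph{Ann.~Statist.}, 2023.
\bibitem{hegazy} M.~Hegazy, L.~Aolaritei, M.~I.~Jordan, A.~Dieuleveut. Valid selection among conformal sets. arXiv:2506.20173.
\bibitem{cho} Y.~H.~Cho, J.~Awan. Beyond data splitting: full-data conformal prediction by differential privacy. arXiv:2603.07522.
\bibitem{fithian} W.~Fithian, D.~Sun, J.~Taylor. Optimal inference after model selection. arXiv:1410.2597.
\bibitem{dwork} C.~Dwork, J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem{kohli} N.~Kohli, P.~Laskowski. Differential privacy for black-box statistical analyses. \emph{PoPETs}, 2023.
\bibitem{linder} E.~Linder, S.~Raskhodnikova, A.~Smith, T.~Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.
\bibitem{jack} R.~F.~Barber, E.~J.~Cand\`es, A.~Ramdas, R.~J.~Tibshirani. Predictive inference with the jackknife+. \emph{Ann.~Statist.}, 2021.
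\bibitem{kv} A.~Kalai, S.~Vempala. Efficient algorithms for online decision problems. \emph{J.~Comput.~Syst.~Sci.}, 2005.
\bibitem{kane} D.~M.~Kane. The average sensitivity of an intersection of half spaces. \emph{STOC}, 2014. arXiv:1309.2987.
\bibitem{peres} Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377.
\bibitem{bow} E.~Blais, R.~O'Donnell, K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning}, 2010.
\bibitem{bian} M.~Bian, R.~F.~Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electron.~J.~Stat.}, 2023.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}

\section{Mathematical Proofs}

\subsection{Validity and Implementation}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
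Let $\bar B_0=B_0\cup\{n+1\}$ and $\bar B_j=B_j$ for $j\ge1$. All ranks are counted from the largest score. Let $r$ be the rank of the test point in $\bar B_0$ under $S_{\hat\theta}$. Put $J^*=0$ under full calibration and $J^*=J$ otherwise. Consider the member of $\bar B_{J^*}$ with rank $r$ in that block, and let $R$ be its rank among the $N$ points of $\Dcal\cup\{n+1\}$.

Under full calibration this member is the test point, so $N\hat u(Z_{n+1})=R$. Under matched calibration, $N\hat u(Z_{n+1})$ equals $R$ if the test score exceeds the score of this member, and $R+1$ otherwise. It therefore suffices to show that $R$ is uniform on $[N]$ given $\hat\theta$. The probability in the theorem then lies between $(\lfloor\alpha N\rfloor-1)/N$ and $\lfloor\alpha N\rfloor/N$.

Fix an outcome $\theta$ and $a\in[N]$. Let $H_j$ be the number of members of $\bar B_j$ among the $a$ points of $\Dcal\cup\{n+1\}$ with the largest scores under $S_\theta$. Thus $\sum_jH_j=a$. On the event $\{\hat\theta=\theta\}$, we have $R\le a$ if and only if $r\le H_{J^*}$.

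Let $\mathcal F$ be generated by $(Z_i)_{i\in I}$ and the unordered collection $\{Z_i:i\in\bar B_0\}$. The variables $\hat\theta$, $G_j$ and $H_j$ are $\mathcal F$-measurable. By exchangeability, $r$ is uniform on $[b]$ given $\mathcal F$ and $J$. Averaging over $J$ gives, on $\{\hat\theta=\theta\}$,
\[
\P[R\le a\mid\mathcal F]=\frac{\E[H_{J^*}\mid\mathcal F]}{b}
=\frac aN+\frac1N\sum_{j=1}^{m-1}\one\{G_j\ne\bot\}(H_0-H_j).
\]
By~\eqref{eq:compatible}, $\{\hat\theta=\theta,\ G_j\ne\bot\}=\{G_j=\theta\}$. Hence
\[
\P[R\le a,\ \hat\theta=\theta]=\frac aN\,\P[\hat\theta=\theta]
+\frac1N\sum_{j=1}^{m-1}\E\big[\one\{G_j=\theta\}(H_0-H_j)\big].
\]
Exchange the observations in $\bar B_0$ with those in $B_j$. This preserves the law of the data, leaves $G_j$ unchanged, and interchanges $H_0$ and $H_j$. Every expectation in the sum is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
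Condition on all the labels, with $Y_{n+1}=y$. The blocks are now fixed, and the joint law is invariant under permutations of the observations with label $y$. Repeat the preceding proof with the blocks of class $y$. Take $\mathcal F$ to be generated by the observations outside $B_0^y\cup\{n+1\}$ and the unordered collection of those inside. Again $\hat\theta$ and the certificates are $\mathcal F$-measurable. Exchanging $B_0^y\cup\{n+1\}$ with $B_j^y$ leaves $G_j$ unchanged, because $B_0^y\subseteq B_0$ and $B_j^y\subseteq B_j$. Thus $\hat u_y(X_{n+1})\le\alpha$ has probability at most $\alpha$ given the labels and $\hat\theta$. Now average over $Y_1,\dots,Y_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
We have $u(s)\le\alpha$ if and only if $s>\qfull$. Under matched calibration, $\hat u(z)\le\alpha$ is therefore equivalent to $r\le a_J$, which says that $S(z)$ exceeds the $a_J$-th largest score in $B_0$. Under both calibrations, $\hat u(z)\le\alpha$ if and only if $S(z)>\hat q$. Apply Theorem~\ref{thm:valid}.
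\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:impl}]
Neither algorithm reads $B_0$. In Algorithm~\ref{alg:feedback}, any two members $j,l$ of $\mathcal J$ share the vote $\varphi(h,I_{jl})$, so their common action is well defined. If $j$ is never removed, induction on the step shows that each run monitored by $I_{jl}$ takes the same actions as the actual run. Hence $G_j=\hat\theta$. Conversely, suppose $G_j=\theta\ne\bot$. As long as $h$ is a proper prefix of $\theta$, all the votes of $j$ equal the next action of $\theta$. So $j$ remains in $\mathcal J$ and this action is taken. By induction, $j$ is never removed.

In Algorithm~\ref{alg:argmin}, at most one checkpoint is unanimous at each epoch, by the same overlap argument. If $t<s$ is unanimous at epoch $s$, then it is unanimous at epoch $s-1$ through the same block. By induction it is the saved checkpoint. At epoch $T$, every certificate other than $\bot$ names the unanimous checkpoint, which is the output.
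\end{proof}

\subsection{Upper Bound}

Besides the inequalities of Hoeffding, Bernstein, Berry--Esseen and Dvoretzky--Kiefer--Wolfowitz (DKW), we use the following two facts.
\begin{enumerate}
\item[(F1)] (Kane~\cite[Theorem~1]{kane}.) Let $f$ be the indicator of an intersection of at most $T$ halfspaces in $\mathbb R^k$, with $T\ge2$. Let $x$ be uniform on $\{-1,1\}^k$, and obtain $x'$ by flipping one uniformly chosen coordinate. Then $\P[f(x)\ne f(x')]\le C\sqrt{\log(T)/k}$.
\item[(F2)] (Hoeffding's maximal inequality.) With $\mu_t=\E\ell_t(Z_1)$, every fixed $I'\subseteq[n]$ satisfies $\E\max_t\{|I'|\mu_t-L_t(I')\}\le\sqrt{|I'|\log(T)/2}$.
\end{enumerate}

Put $n'=|I|=n-b+1$, so that $n'\ge3b$ and $n'\ge3n/4$. Let $t_0=A(I)$ and $\Delta_v=\Phi_v(I)-\Phi_{t_0}(I)\ge0$. Call $v\ne t_0$ a \emph{rival} if $\Phi_v(I_{jl})\le\Phi_{t_0}(I_{jl})$ for some $j\ne l$. Let $\Gamma$ be the largest $\Delta_v$ among rivals, with $\Gamma=0$ if there are none.

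\begin{lemma}\label{lem:rival}
Under the assumptions of Theorem~\ref{thm:upper},
\[
\P[\text{a rival exists}]\le C\gamma\min\big\{T\sqrt{b/n}+1/\lambda,\ \sqrt b/\lambda\big\},
\qquad \E\Gamma\le C\big(\gamma^{3/2}b/\sqrt n+\gamma\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rivals have small gaps.}
For an ordered pair $(t,v)$, let $\mu$ and $\sigma\le1$ be the mean and standard deviation of $\ell_v(Z_1)-\ell_t(Z_1)$, and write $D(I')=L_v(I')-L_t(I')$. By Bernstein's inequality and a union bound, there is an event $\mathcal E_1$ of probability at least $1-2n^{-2}$ on which $\max_t\xi_t\le3\gamma$ and
\[
\big|D(I')-|I'|\mu\big|\le C\big(\sigma\sqrt{|I'|\gamma}+\gamma\big)
\]
for all pairs and all $I'\in\{I,B_1,\dots,B_{m-1}\}$.

Apply this to the pair $(t_0,v)$, where $v$ is a rival. For suitable $j$ and $l$,
\[
\Delta_v\le D(B_j)+D(B_l)\le2b\mu+C(\sigma\sqrt{b\gamma}+\gamma).
\]
Since $D(I)=\Delta_v+\lambda(\xi_v-\xi_{t_0})$, we also have $n'\mu\le\Delta_v+3\lambda\gamma+C(\sigma\sqrt{n\gamma}+\gamma)$. Substitute this bound on $\mu$, and use $2b/n'\le2/3$ and $\lambda b\le n$. For a universal $C_1$, we get
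\begin{equation}\label{eq:gap}
\Delta_v\le C_1(\sigma\sqrt{b\gamma}+\gamma)\quad\text{for every rival $v$, on }\mathcal E_1 .
\end{equation}
We always have $\Gamma\le2b$. So events of probability $O(n^{-2})$ do not affect either claimed bound.

\emph{Step 2: the offsets separate the leader.}
Fix $t$ and $x\ge0$, and condition on the data and on the other offsets. There is a real number $y$ such that, up to null events, $t_0=t$ if and only if $\xi_t>y$, and $t$ leads by more than $x$ if and only if $\xi_t>y+x/\lambda$. We have $\P[\xi_t>y+x/\lambda]\ge e^{-x/\lambda}\P[\xi_t>y]$. Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:offset}
\P\Big[\min_{v\ne t_0}\Delta_v\le x\Big]\le1-e^{-x/\lambda}\le x/\lambda .
\end{equation}
With~\eqref{eq:gap} and $\sigma\le1$, this proves the probability bound $C\gamma\sqrt b/\lambda$.

Call a rival \emph{noisy} if $\sigma^2b>\gamma$. On $\mathcal E_1$, any other rival has $\Delta_v\le2C_1\gamma$. By~\eqref{eq:offset}, such rivals contribute at most $C\gamma/\lambda$ to the probability, and they contribute at most $C\gamma$ to $\E\Gamma$. It remains to treat noisy rivals.

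\emph{Step 3: a noisy rival often overtakes the leader after resampling.}
Let $w=\lceil C_2b\gamma\rceil$ with $C_2=\max\{16C_1^2,1600\}$, and let $k=\lfloor n'/w\rfloor$. If $k<50\gamma$, then $\gamma\sqrt{b/n}\ge1/C$. In that case the remaining probability bound is trivial, and the bound on $\E\Gamma$ follows from~\eqref{eq:gap}. So assume $k\ge50\gamma$, and fix disjoint groups $Q_1,\dots,Q_k\subseteq I$ of size $w$.

Consider a pair with $\sigma^2b>\gamma$. The centered loss difference has third absolute moment at most $2\sigma^2$. The Berry--Esseen error for $D(Q_i)$ is therefore at most $2/(\sigma\sqrt w)\le0.05$, and
\[
\P[D(Q_i)\ge w\mu]\ge0.45,\qquad \P[D(Q_i)\le w\mu-\sigma\sqrt w]\ge0.1 .
\]
Let $\mathcal E_2$ be the event that, for every such pair, at least $k/4$ groups have $D(Q_i)\ge w\mu$. Hoeffding's inequality gives $\P[\mathcal E_2^c]\le T^2e^{-0.08k}\le n^{-2}$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

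Choose a group uniformly at random and replace its observations by independent copies, keeping the offsets. Let $\Phi'_t$ be the resulting criterion on $I$, and let $t_0'$ be its minimizer. On $\mathcal E$, a noisy rival $v$ has $\Delta_v\le2C_1\sigma\sqrt{b\gamma}\le\sigma\sqrt w/2$. Given the original data and offsets, with probability at least $1/40$ the old group has $D\ge w\mu$ and the new group has $D\le w\mu-\sigma\sqrt w$. Then
\[
\Phi'_{t_0}-\Phi'_{t_0'}\ge\Phi'_{t_0}-\Phi'_v\ge\sigma\sqrt w-\Delta_v\ge\sigma\sqrt w/2\ge\Delta_v,
\]
and in particular $t_0'\ne t_0$. Let $\Gamma'$ be the largest gap of a noisy rival, or zero if there is none. Applying the argument to a rival that attains $\Gamma'$ yields
\begin{equation}\label{eq:resample}
\P[\mathcal E,\ \text{a noisy rival exists}]\le40\,\P[t_0'\ne t_0],\qquad
\E[\Gamma'\one_{\mathcal E}]\le40\,\E[\Phi'_{t_0}-\Phi'_{t_0'}].
\end{equation}

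\emph{Step 4: resampling changes little.}
Draw two independent copies of each group, and let a uniform $x\in\{-1,1\}^k$ determine which copies are used. Flipping one random coordinate of $x$ reproduces the resampling of Step~3. Condition on both copies, on the ungrouped observations and on the offsets. Each $\Phi_t(I)$ is then affine in $x$, so $\{t_0=t\}$ is an intersection of $T-1$ halfspaces. We have $k\ge n'/(2w)$. Summing (F1) over $t$ gives
\[
\P[t_0'\ne t_0]\le CT\sqrt{\log(T)/k}\le C\gamma T\sqrt{b/n}.
\]
Next, $\Phi'_{t_0'}$ has the same law as $\Phi_{t_0}(I)$, and the new observations are independent of $t_0$. With $Q=\bigcup_iQ_i$, fact (F2) gives
\[
\E[\Phi'_{t_0}-\Phi'_{t_0'}]=\E[\Phi'_{t_0}-\Phi_{t_0}(I)]
=\frac1k\,\E\big[kw\mu_{t_0}-L_{t_0}(Q)\big]
\le\sqrt{\frac{w\log T}{2k}}\le\frac{C\gamma^{3/2}b}{\sqrt n}.
\]
Inserting these two bounds in~\eqref{eq:resample} completes the proof.
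\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If there is no rival, then $G_j=t_0$ for every $j$ and calibration is full. So Lemma~\ref{lem:rival} gives the bound on $\delta$.

\emph{Regret.} We claim that, after every epoch $s\ge t_0$, the saved checkpoint $v$ has $\Delta_v\le\Gamma$. If $v$ is unanimous at epoch $s$, it is $t_0$ or a rival, so the claim holds. Otherwise, its gap is at most that of checkpoint $s$, which settles the case $s=t_0$. Its gap is also at most that of the previously saved checkpoint, which settles the case $s>t_0$ by induction. Since $\Phi_t\le L_t$, the claim gives
\[
L_{\hat t}(I)\le\min_tL_t(I)+\Gamma+\lambda\max_t\xi_t .
\]
The observations in $B_0$ are independent of $\hat t$. By (F2),
\[
\E L_{\hat t}=\E L_{\hat t}(I)+(b-1)\E\mu_{\hat t}\le\frac n{n'}\E L_{\hat t}(I)+b\sqrt{\frac{\log T}{2n'}} .
\]
Moreover, $L_t/n$ is the average of $L_t(I')/n'$ over all sets $I'$ of size $n'$. Hence $\E\min_tL_t\ge(n/n')\E\min_tL_t(I)$. Combining these inequalities,
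\[
n\Reg\le\tfrac43\big(\E\Gamma+\lambda(1+\log T)\big)+b\sqrt{\log(T)/(2n')},
\]
and Lemma~\ref{lem:rival} gives the stated bound.

\emph{Coverage error.} Let $\bar F_t(q)=\P[S_t(Z_1)>q]$. By the DKW inequality and a union bound, with probability at least $1-n^{-2}$,
\[
\sup_q\Big||\{i\in B:S_t(Z_i)>q\}|-|B|\bar F_t(q)\Big|\le C\sqrt{|B|\gamma}
\]
for all $t$ and all $B\in\{\Dcal,B_0,\dots,B_{m-1}\}$. Work on this event. The number of scores in $\Dcal$ above $\qfull$ is within $2$ of $\alpha|\Dcal|$, and $|\Dcal|\ge3n/4$. Thus $|\bar F_{\hat t}(\qfull)-\alpha|\le C\sqrt{\gamma/n}$. Under matched calibration, it follows that $|a_J-\alpha b|\le C\sqrt{b\gamma}$. The number of scores in $B_0$ above $\hat q$ is within $1$ of $a_J$, so $|\bar F_{\hat t}(\hat q)-\alpha|\le C\sqrt{\gamma/b}$. Since $\hat c=1-\bar F_{\hat t}(\hat q)$, we obtain
\[
\MSE\le C\gamma/n+C\gamma\delta/b+n^{-2}.
\]
Finally, $\lambda=\sqrt{n/b}$ gives $\delta\le\min\{1,C\gamma T\sqrt{b/n}\}$, which proves the last assertion.
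\end{proof}

\subsection{Lower Bound and Comparison}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the instance.}
Let $Z=(V,U)$, where $V$ is a fair bit and $U$ is an independent uniform variable on $(0,1)$. Put $H=\sum_{i\le n}V_i$. By Stirling's formula, there is a universal $c_0\in(0,1)$ such that $\P[H=h]\ge c_0/\sqrt n$ for all $n\ge100$ and all integers $h$ with $|h-n/2|\le\sqrt n$.

Let $w=\lceil\sqrt{64b/(c_0\alpha)}\rceil$, and let $T'$ be the largest even integer not exceeding $\min\{T,\sqrt{\alpha n}/(5w)\}$. If $c$ is small enough and $1\le b\le cn$, then $T'\ge2$ and $n\ge100$. Define the breakpoints $h_t=\lfloor n/2\rfloor+5w(t-1)$ for $1\le t<T'$. Set
\[
\ell_t(Z)=\frac12+\frac1{2T'}\sum_{s<t}\Big(\frac{h_s}n-V\Big)\quad(t\le T'),\qquad
S_t(Z)=\begin{cases}U+V&t\text{ odd},\\U+1-V&t\text{ even},\end{cases}
\]
and $\ell_t\equiv1$ for $t>T'$. These losses lie in $[0,1]$. For $t<T'$,
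\[
L_{t+1}-L_t=(h_t-H)/(2T').
\]
So the minimizer of the hold-out loss changes from $t$ to $t+1$ as $H$ crosses $h_t$. When $H$ is at distance at least $w$ from all the breakpoints, every other checkpoint has excess total loss at least $w/(2T')$.

Adding a test point changes $h_t-H$ by $h_t/n-V_{n+1}\in(-1,1)$. This cannot change the sign of a nonzero integer. Hence CES always chooses a minimizer of $L_t$, and it has $\Reg=0$.

For odd $t<T'$, let $W_t=\{h_t-2w,\dots,h_t+2w\}$. These $T'/2$ windows are disjoint. Let $W$ be their union, and let $W'$ consist of the points of $W$ at distance more than $w$ from the center of their window. Every $h\in W$ is within $5wT'\le\sqrt{\alpha n}$ of both $n/2$ and $(n+1)/2$.

\emph{Step 2: the constraint imposed by exchangeability.}
Fix a valid procedure. Under the instance, define
\begin{gather*}
f_h=\P[Z_{n+1}\text{ is covered}\mid H=h,\ V_{n+1}=1],\\
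g_h=\P[Z_{n+1}\text{ is covered}\mid H=h,\ V_{n+1}=0],\qquad
e_h=\E\big[\,|\hat c-(1-\alpha)|\ \big|\ H=h\big].
\end{gather*}
The data remain exchangeable given $\sum_{i\le n+1}V_i=h$. Validity under this conditional law reads
\[
\frac h{n+1}f_{h-1}+\Big(1-\frac h{n+1}\Big)g_h\ge1-\alpha .
\]
For $h\in W$, this implies $(f_{h-1}+g_h)/2\ge1-\alpha-\eta$, where $\eta=5wT'/n$. On the other hand, $\E[\hat c\mid H=h]=(f_h+g_h)/2$. Therefore
\begin{equation}\label{eq:increment}
e_h\ge(f_h-f_{h-1})/2-\eta\qquad(h\in W).
\end{equation}
Since $T'\ge2$, we also have $4w\eta\le10(wT')^2/n\le\alpha/2$.

\emph{Step 3: accurate procedures make $f_h$ rise across each window.}
For $h\in W'$, let $t^*$ be the unique minimizer of the hold-out loss when $H=h$. Put $\varepsilon=\P[t(Z_{n+1})\ne t^*\mid\mathcal H]$ and $\varepsilon_h=\E[\varepsilon\mid H=h]$.

A sublevel set of $S_{t^*}$ with probability $p$ has conditional probability $\psi(p)$ given $V=1$, where $\psi(p)=\max\{2p-1,0\}$ for odd $t^*$ and $\psi(p)=\min\{2p,1\}$ for even $t^*$. Both functions are $2$-Lipschitz. The covered region differs from $\{S_{t^*}\le q_{t^*}\}$ on a set of probability at most $\varepsilon$, and hence of conditional probability at most $2\varepsilon$ given $V=1$. Its conditional probability given $V=1$ is thus within $2\varepsilon+2(\varepsilon+|\hat c-(1-\alpha)|)$ of $\psi(1-\alpha)$. Taking expectations,
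\begin{equation}\label{eq:endpoint}
|f_h-\psi(1-\alpha)|\le4\varepsilon_h+2e_h\qquad(h\in W').
\end{equation}

Let $t<T'$ be odd, let $w<i\le2w$, and put $x=h_t-i$ and $y=h_t+i$. The minimizer is odd at $x$ and even at $y$. So $\psi(1-\alpha)$ equals $1-2\alpha$ at $x$ and $1$ at $y$. Summing~\eqref{eq:increment} over $x<h\le y$ and applying~\eqref{eq:endpoint} gives
\[
\sum_{x<h\le y}e_h\ge\alpha-2(\varepsilon_x+\varepsilon_y)-e_x-e_y-4w\eta .
\]
Consequently, $\alpha/4\le\sum_{h\in W_t}e_h+\varepsilon_x+\varepsilon_y$. Average over the $w$ values of $i$ and sum over the windows to get
\begin{equation}\label{eq:total}
\frac{\alpha T'}8\le\sum_{h\in W}e_h+\frac1w\sum_{h\in W'}\varepsilon_h .
\end{equation}

\emph{Step 4: conclusion.}
Step~1 gives
\[
n\Reg\ge\frac{c_0}{\sqrt n}\cdot\frac{w}{2T'}\sum_{h\in W'}\varepsilon_h .
\]
If $\Reg\le bn^{-3/2}$, the last term in~\eqref{eq:total} is therefore at most $2T'b/(c_0w^2)\le\alpha T'/32$. It follows that $\sum_{h\in W}e_h\ge\alpha T'/16$. Since $|W|\le5wT'/2$, the inequalities of Jensen and Cauchy--Schwarz give
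\[
\MSE\ge\frac{c_0}{\sqrt n}\sum_{h\in W}e_h^2\ge\frac{c_0\alpha^2}{640}\cdot\frac{T'}{w\sqrt n}.
\]
Finally, $T'\ge\frac12\min\{T,\sqrt{\alpha n}/(5w)\}$ and $w\le16\sqrt{b/(c_0\alpha)}$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The bound for CES is Theorem~\ref{thm:lower} with $b=1$.

Let $b_*=\min\{(Tn)^{2/3},n^{3/4}\}$. Treating the cases $T\le n^{1/8}$ and $T>n^{1/8}$ separately, one finds
\[
b_*n^{-3/2}=\min\{1/b_*,\ T/\sqrt{nb_*}\}=\rho .
\]
By Theorem~\ref{thm:lower} with $b=b_*$, there is an instance on which every valid procedure has $\Reg>\rho$ or $\MSE\ge c\rho$. For SCES, apply Theorem~\ref{thm:upper} with $b=\lfloor b_*\rfloor$. Since $b_*\ge n^{2/3}$, the term $\lambda/n=(nb)^{-1/2}$ is at most $C\rho$. The upper bound follows.

Finally, consider data splitting with $b\in[n]$ calibration points, and let $k=\lceil(1-\alpha)(b+1)\rceil$. If $k=b+1$, then $\hat c=1$. Otherwise, $\hat c$ has the $\mathrm{Beta}(k,b+1-k)$ law, whose variance is at least $\alpha(1-\alpha)/(2b+4)$. In both cases $\MSE\ge c/b$. Take $\ell_1=V$ and $\ell_2=1-V$ for a fair bit $V$, and let any further checkpoints duplicate these. Let $X_i=\sum_{s\le i}(2V_s-1)$. Selection uses the sign of $X_{n-b}$, so
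\[
2n\Reg=\E|X_n|-\E|X_{n-b}|=\sum_{i=n-b}^{n-1}\P[X_i=0]\ge c\,\lfloor b/2\rfloor/\sqrt n .
\]
The price is thus at least a constant times $1/b+\lfloor b/2\rfloor n^{-3/2}$, which is at least a constant times $n^{-3/4}$.
\end{proof}

\end{document}
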